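\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\E}{\mathbf{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\dep}{\mathbf{L}}
\newcommand{\norm}[1]{\left\| #1 \right\|}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\title{Power-Law Compression by a Switch Distribution Excludes the Pointwise Hilberg Law for Ergodic Finite-Energy Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to Hilberg's conjecture, the mutual information between adjacent blocks of a text is a power of their length. The conjecture has been tested with universal codes such as the switch distribution, whose own expected mutual information appears to grow with an exponent $\gamma<1$. This number has been read as an upper bound for the true exponent. We prove that it says much more. For every stationary ergodic finite-energy source over a finite alphabet, either $\gamma=1$ or the true pointwise mutual information between past and future converges almost surely to a finite limit. This holds, with no mixing assumption, for the plain and preadapted switch distributions, the R measure, and context tree weighting. For the R measure over an alphabet with an unused letter, finite energy can be replaced by a positive entropy rate. Consequently, a stationary finite-energy source that obeys the pointwise Hilberg law and has $\gamma<1$ must be strongly nonergodic. Examples show that such sources exist, and that the dichotomy fails if the true pointwise mutual information is replaced by its expectation.
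\end{abstract}

\section{Introduction}

Hilberg's conjecture \cite{Hilberg90} asserts that the information shared by two neighboring portions of a text in natural language obeys a power law. Two kinds of sources are known to behave in this way. The Santa Fe processes \cite{Debowski11} keep referring to an infinite stock of random facts which are drawn once and never change, so they are nonergodic. But the same power law arises in ergodic sources, for instance when the facts slowly change \cite{Debowski12}; see also \cite{Debowski23,Debowski25}. Thus the conjecture alone does not tell us whether anything in a text is permanent. We will show that, under a regularity assumption, this question is settled when the conjecture is combined with a power law for the compression rate.

Let $\X=\{1,\dots,D\}$, where $D\ge 2$, and let $Q$ be a stationary distribution of a process $(X_i)_{i\in\mathbb{Z}}$ with values in $\X$. We write $X_m^n=(X_m,\dots,X_n)$ and use natural logarithms. The entropy rate is $h_Q$, the shift-invariant algebra is $\mathcal{I}$, and $F=Q(\cdot|\mathcal{I})$ is the random ergodic component. For a distribution $P$ on strings, and in particular for $P=Q$, the pointwise mutual information is
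\begin{align}
  I^P(n)=-\log P(X_{-n+1}^0)-\log P(X_1^n)+\log P(X_{-n+1}^n).
\end{align}
As in \cite{Debowski15a,Debowski15b}, we consider Hilberg's conjecture in the pointwise form, which we state as
\begin{align}
  \label{Hilberg}
  I^Q(n)=n^{\beta+o(1)}\quad\text{almost surely},\qquad \beta\in(0,1).
\end{align}

Since $Q$ is unknown, one measures $I^P(n)$ for a universal code $P$ instead. The redundancy and the codewise Hilberg exponent are
\begin{align}
  \rho(n)=\E[-\log P(X_1^n)]-nh_Q,
  \qquad
  \gamma=\limsup_{n\to\infty}\frac{\log\max\{1,\E I^P(n)\}}{\log n}.
\end{align}
We have $\rho(n)\ge 0$ and $\E I^P(n)=2\rho(n)-\rho(2n)$. If $P$ is weakly universal, that is, if $\rho(n)/n\to 0$ for every stationary $Q$, then $\rho(n)=\sum_{i\ge 0}2^{-i-1}\E I^P(2^in)$, cf.\ \cite{Debowski11,Debowski18}. Hence $\gamma\le 1$, and $\gamma<1$ is equivalent to
\begin{align}
  \label{Rate}
  \rho(n)=O(n^{1-\varepsilon})\quad\text{for some }\varepsilon\in(0,1/2].
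\end{align}

D\k{e}bowski \cite{Debowski15a} constructed the plain and the preadapted switch distributions for this measurement and obtained the estimate $\gamma\approx 0.83$ for a novel in English. Similar exponents were found later for large corpora in several languages with a practical variant of PPM \cite{Takahira16}. The estimate was interpreted in \cite{Debowski15a} as the bound $\beta\le\gamma$, and two matters were left unresolved there. What else does $\gamma$ tell about the true mutual information? And should the conjecture be attributed to the measure $Q$ or to its ergodic component $F$?

We address both questions with a zero-one law. Let $P$ be either switch distribution, the R measure \cite{Ryabko10}, or context tree weighting \cite{Willems98}. We prove that for every ergodic finite-energy source
\begin{align}
  \label{Law}
  \gamma=1\qquad\text{or}\qquad \lim_{n\to\infty}I^Q(n)\ \text{exists and is finite almost surely}
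\end{align}
(Theorem \ref{thLaw}). So for these sources the bound $\beta\le\gamma$ is either trivial or concerns an exponent equal to zero. Finite energy is used only through a logarithmic bound for the length of repeats. For the R measure, we can replace it with $h_Q>0$ if some letter of the alphabet never occurs, as is usual when a text is stored in bytes.

It follows that if a stationary finite-energy source satisfies both (\ref{Hilberg}) and $\gamma<1$ then, up to an almost surely bounded term, its pointwise mutual information is due to identifying $F$. Moreover, the algebra $\mathcal{I}$ is nonatomic (Theorem \ref{thFacts}). This is the strong nonergodicity which was a postulate in \cite{Debowski11}: there are infinitely many independent permanent facts, each of which can be inferred from any sufficiently long portion of the text.

Earlier results of which we know run in other directions. Shields \cite{Shields93}, and Shields and Weiss \cite{ShieldsWeiss95}, showed that for every code there is \emph{some} ergodic source with an almost linear redundancy. Statement (\ref{Law}) says that, for the codes above, \emph{every} ergodic finite-energy source with unbounded $I^Q(n)$ has redundancy exponent one. Redundancy rates and rates of Markov approximation have been derived from assumptions about the decay of memory, as in \cite{Wu18,Gallo13}, whereas we infer the structure of the source from the rate. The contribution of the ergodic decomposition to mutual information was studied in \cite{Debowski09,CrutchfieldMarzen15}. Our point is that the remaining contribution is forced to be pointwise bounded.

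The proof has two parts. First, we deduce from (\ref{Rate}) that, given the past, the source follows a Markov chain of order $k$ for a time exponential in $k$, with an exponentially small error. If that chain were the same for all pasts, (\ref{Law}) would be easy. But it may depend on the past, and ergodicity sets no bound on how slowly it drifts. The second and main part shows that the drift cannot store infinite information. Two pasts lying on one trajectory share a chain of a very high order. We transfer this agreement down to a fixed order, along a long word that is not too improbable after either past. The word is built by repeatedly doubling and repairing a circulation on the set of blocks.

The results have limits. They are asymptotic, so a finite text can suggest $\gamma<1$ but cannot establish it. They also do not bound the expectation $\E I^Q(n)$, which we show can grow like a power of $n$ because of rare events.

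Section \ref{secCodes} isolates the property of codes that we need. Sections \ref{secLocal} and \ref{secAC} contain the two parts of the proof, and Section \ref{secLaw} combines them. Section \ref{secExamples} gives examples.

\section{Context codes}
\label{secCodes}

Let $c(w|x)$ be the number of occurrences of a string $w$ in a string $x$. The depth $\dep(x)$ is the largest length of a string $w$ with $c(w|x)>1$. The symbol $\norm{\cdot}$ stands for the total variation norm, so two distributions are at distance at most $2$.

\begin{definition}[logarithmic depth]
A stationary source has logarithmic depth if there is a constant $C\ge 1$ such that, for all sufficiently large $n$,
\begin{align}
  \label{Depth}
  Q(\dep(X_1^n)>C\log n)\le 1/n.
\end{align}
\end{definition}

\emph{Remark 1:} A source is finite-energy \cite{Shields97} if the conditional probability of any word of length $k$ given the past is at most $C_1e^{-C_2k}$, where $C_1,C_2>0$. A union bound over pairs of positions then gives $Q(\dep(X_1^n)\ge k)\le n^2C_1e^{-C_2k}$. So finite-energy sources have logarithmic depth.

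\emph{Remark 2:} Any source becomes finite-energy when an independent fair bit is attached to each letter. This changes neither $I^Q(n)$ nor ergodicity. Thus our results apply to all stationary sources if $\gamma$ is measured on the text so extended.

Let us recall the codes. Fix a training text $z$, which is empty except for the preadapted switch distribution. For a text $x_1^n$, put $N_t(v,a)=c(va|zx_1^t)$ and $N_t(v)=\sum_{a\in\X}N_t(v,a)$.

The \emph{switch distributions} \cite{Debowski15a}, based on \cite{Erven07}, use the predictions $B_{t,-1}=1/D$ and
\begin{align}
  \label{Switch}
  B_{t,j}(a|v)=\frac{N_t(v_j,a)+B_{t,j-1}(a|v)}{N_t(v_j)+1},
\end{align}
where $v_j$ is the suffix of $v$ of length $j$. Probability $P(x_1^n)$ is the mean of $\prod_{t=0}^{n-1}B_{t,\kappa_t}(x_{t+1}|x_1^t)$ over a random sequence of orders. This sequence starts from $\kappa_{-1}=-1$ and at step $t$ it stays put with probability $p_t$ or else grows by one. Here $p_t\in(0,1)$ and $\prod_tp_t>0$.

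The \emph{R measure} \cite{Ryabko10}, essentially the code called PPM in \cite{Debowski18}, is a mixture with positive weights of models of fixed orders $j\ge 0$. The model of order $j$ predicts uniformly for $t<j$ and afterwards it uses
\begin{align}
  \label{KT}
  R_{t,j}(a|v)=\frac{N_t(v_j,a)+\alpha}{N_t(v_j)+\alpha D},\qquad \alpha\in(0,1].
\end{align}

\emph{Context tree weighting} of unbounded depth \cite{Willems98} is given by the recursion $P^{\rm w}_v=\frac12P^{\rm e}_v+\frac12\iota_v\prod_aP^{\rm w}_{av}$, evaluated at the empty string $v$. Here $P^{\rm e}_v$ is the product of predictions (\ref{KT}), with $j=|v|$ and $\alpha=1/2$, for the letters that follow $v$. The factor $\iota_v$ is $1/D$ if $v$ is a proper prefix of the text and $1$ otherwise, and $P^{\rm w}_v=1$ if no letter follows $v$.

All these codes are weakly universal. They have one more thing in common: their tables of predictions change slowly. A \emph{table of order $k$} is a family $\theta(\cdot|v)$ of distributions on $\X$ indexed by $v\in\X^k$. For a longer, possibly left-infinite, string $v$ we use its last $k$ letters. A \emph{learner of order $k$} assigns such a table $\theta_t$ to each string $x_1^t$. Put
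\begin{align}
  r=r(n)=\left\lfloor \frac{\log n}{2\log D}\right\rfloor .
\end{align}

\begin{definition}[context code]
\label{defContext}
A distribution $P$ is a context code if there is a constant $A$ such that, for all large $n$ and all $r\le k\le n^{1/4}$, some set $\Theta$ of at most $\exp(A\sqrt n)$ learners of order $k$ has the following property. For each $x_1^n$ with $\dep(x_1^n)\le k-A$ there are a learner $\theta\in\Theta$ and at most $Ak$ exceptional times such that
\begin{align}
  \label{ContextI}
  P(x_1^n)&\le\prod_{t=k}^{n-1}\theta_t(x_{t+1}|x_1^t),
  \\
  \label{ContextII}
  \norm{\theta_s(\cdot|x_1^s)-\theta_t(\cdot|x_1^s)}&\le\frac{A(s-t)}{c(x_{s-r+1}^s|x_1^s)}.
\end{align}
Inequality (\ref{ContextII}) is required whenever $k\le t\le s<n$, the interval $[t,s]$ contains no exceptional time, and $\dep(x_{t-r+1}^s)<r$.
\end{definition}

\begin{theorem}
\label{thCodes}
The plain and preadapted switch distributions, the R measure, and context tree weighting are context codes.
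\end{theorem}
\begin{proof}
For $t<s$ as in (\ref{ContextII}), put $v=x_1^s$ and $d_j=N_s(v_j)-N_t(v_j)$, where $j\le k$. Then $d_j\le s-t$, and $d_j=0$ for $j\ge r$. Moreover, $N_s(v_j)+1\ge c(v_r|x_1^s)$ for $j\le r$.

Consider a switch distribution. For $A\ge|z|$ we have $\dep(zx_1^n)\le\dep(x_1^n)+|z|\le k$, so orders above $k$ predict as order $k$ does. Let $\Theta$ consist of the learners $\theta_t=B_{t,\kappa_t}$ for nondecreasing sequences $-1\le\kappa_t\le k$. There are at most $(n+1)^{k+1}$ of them, and (\ref{ContextI}) holds since a mean does not exceed a maximum. The exceptional times are those at which the order changes. By (\ref{Switch}),
\begin{align*}
  (N_s(v_j)+1)(B_{s,j}-B_{t,j})
  ={}&N_s(v_j,\cdot)-N_t(v_j,\cdot)-d_jB_{t,j}\\
  &+B_{s,j-1}-B_{t,j-1},
\end{align*}
where all predictions are taken in the context $v$. Hence the distances $\delta_j=\norm{B_{s,j}-B_{t,j}}$ satisfy $\delta_j\le(2d_j+\delta_{j-1})/(N_s(v_j)+1)$. For $j\le r$ this is at most $4(s-t)/c(v_r|x_1^s)$, and for $j>r$ it is at most $\delta_{j-1}$. So (\ref{ContextII}) holds.

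For the R measure, all orders $j\ge k$ predict uniformly when $\dep(x_1^n)<k$. We take the learners $\theta_t=R_{t,j}$ with $j\le k$ and use the analogous bound
\begin{align}
  \label{KTStable}
  \norm{R_{s,j}(\cdot|v)-R_{t,j}(\cdot|v)}\le\frac{2d_j}{N_s(v_j)+\alpha D}.
\end{align}

For context tree weighting, expand the recursion at all strings shorter than $r$. Then $P$ becomes a convex combination of at most $2^{D^r}\le 2^{\sqrt n}$ products, and each product defines a learner. Indeed, a letter $x_{s+1}$ with $s\ge k$ multiplies exactly one factor by a conditional probability. If the factor is $P^{\rm e}_{v_j}$ with $j<r$, we use (\ref{KTStable}). Otherwise it is $P^{\rm w}_{v_r}$. In that case the conditional probability is determined by the data in the subtree of $v_r$ and by the current context down to the first unvisited node. This node has length at most $k$ when $\dep(x_1^n)<k$. The subtree does not change between times $t$ and $s$, so the left-hand side of (\ref{ContextII}) vanishes. Entries of the tables for contexts of length $k$ already visited are not used and may be set arbitrarily.
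\end{proof}

\section{Locally Markov sources}
\label{secLocal}

Write $Y_t=X_{-\infty}^t$. Fix a version $g(a|y)$ of $Q(X_1=a|Y_0=y)$ and put $g_t=g(\cdot|Y_t)$. The law of the future given a past $y$ is the measure $Q^y$ on $\X^{\mathbb{N}}$ with $Q^y(a_1^n)=\prod_{i=1}^ng(a_i|ya_1^{i-1})$. The unconditional law of $X_1^\infty$ is denoted $Q^+$. We measure how well one table describes the next $m$ steps by
\begin{align}
  \Delta(y,k,m)=\min_\theta\sum_{|w|<m}Q^y(w)\norm{g(\cdot|yw)-\theta(\cdot|yw)},
\end{align}
where $\theta$ runs over the tables of order $k$. This quantity is measurable in $y$, nonincreasing in $k$, and nondecreasing in $m$.

\begin{definition}[locally Markov source]
A past $y$ is locally Markov if there is a $\tau>0$ such that, for all sufficiently large $k$,
\begin{align}
  \label{Local}
  \Delta(y,k,\lceil e^{\tau k}\rceil)\le e^{-\tau k}.
\end{align}
A source is locally Markov if almost every past is.
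\end{definition}

The learner in Definition \ref{defContext} is chosen with hindsight. The following lemma, a standard use of the chain rule, shows that this matters little.

\begin{lemma}
\label{lemHindsight}
For each $\theta$ in a finite set $\Theta$, let $p_t^\theta$ be a distribution on $\X$ determined by $X_1^t$. Let $\theta^*\in\Theta$ be a function of $X_1^n$. Suppose that $\log|\Theta|\le\varrho$ and $\E[-\sum_{t=0}^{n-1}\log p_t^{\theta^*}(X_{t+1})]\le nh_Q+\varrho$. Then
\begin{align}
  \label{HindI}
  \sum_{t=0}^{n-1}\E\|g_t-p_t^{\theta^*}\|\le 4\sqrt{n\varrho}.
\end{align}
Moreover, if each $\varphi_t(\theta)\in[0,2m]$ is a function of $Y_{t+m}$ then, summing over any set of times $0\le t\le n-m$, we have
\begin{align}
  \label{HindII}
  \sum_t\E\min_\theta\E[\varphi_t(\theta)|Y_t]\le\sum_t\E\varphi_t(\theta^*)+2m\sqrt{2mn\varrho}.
\end{align}
\end{lemma}
\begin{proof}
Let $g_t^*$ be the law of $X_{t+1}$ given $(Y_t,\theta^*)$. The expected Kullback-Leibler divergence of $g_t^*$ from $g_t$ is the Shannon information $i_t=I(X_{t+1};\theta^*|Y_t)$, and $\sum_ti_t\le\log|\Theta|\le\varrho$. Since $\E[-\log g_t(X_{t+1})]=h_Q$, the expected divergences of $g_t^*$ from $p_t^{\theta^*}$ sum to at most $2\varrho$. The Pinsker and Cauchy-Schwarz inequalities yield (\ref{HindI}).

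Given $Y_t$, replace the joint law of $X_{t+1}^{t+m}$ and $\theta^*$ by the product of its marginals. The conditional mean of $\varphi_t(\theta^*)$ then becomes at least $\min_\theta\E[\varphi_t(\theta)|Y_t]$. By the Pinsker inequality, the replacement changes the overall mean by at most $2m\sqrt{2(i_t+\dots+i_{t+m-1})}$. Summation gives (\ref{HindII}).
\end{proof}

\begin{theorem}
\label{thLocalI}
If a stationary source has logarithmic depth and a context code satisfies (\ref{Rate}) on it, then the source is locally Markov.
\end{theorem}
\begin{proof}
For a large $k$, let $n=\lfloor e^{(k-A)/C}\rfloor$. By (\ref{Depth}), we have $\dep(X_1^n)\le k-A$ with probability at least $1-1/n$. On this event let $\theta^*$ be the learner from Definition \ref{defContext}. Otherwise let it be the uniform learner, which we add to $\Theta$. Put $p_t^\theta=\theta_t(\cdot|Y_t)$ for $t\ge k$ and let $p_t^\theta$ be uniform for $t<k$. By (\ref{Rate}) and (\ref{ContextI}), Lemma \ref{lemHindsight} applies with $\varrho=O(n^{1-\varepsilon})$.

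Let $n'=\lfloor e^{(r-1)/C}\rfloor$ and fix $\sigma\in(0,\varepsilon/2]$ such that $n'\ge n^{2\sigma}$ for large $n$. For $m\le n^\sigma$ and $k\le t\le n-m$, define
\begin{align}
  \varphi_t(\theta)=\sum_{s=t}^{t+m-1}\norm{g_s-\theta_t(\cdot|Y_s)}.
\end{align}
The table $\theta_t$ is determined by $Y_t$, so $\Delta(Y_t,k,m)\le\min_\theta\E[\varphi_t(\theta)|Y_t]$. Averaging over $t$ and using stationarity, (\ref{HindI}), and (\ref{HindII}), we obtain
\begin{align}
  \label{Freeze}
  \E\Delta(Y_0,k,m)\le O(m^{3/2}n^{-\varepsilon/2})
  +\frac2n\E\sum_t\sum_{s=t}^{t+m-1}\norm{\theta^*_s(\cdot|Y_s)-\theta^*_t(\cdot|Y_s)}.
\end{align}

Call $t$ bad if $\dep(X_1^n)>k-A$, or $[t,t+m-1]$ contains an exceptional time, or $\dep(X_{t-r+1}^{t+m})\ge r$. The last event has probability at most $1/n'$ by (\ref{Depth}), since $r+m\le n'$ and $r>C\log n'$. So the expected number of bad $t$ is at most $1+Akm+n^{1-2\sigma}$, and each contributes at most $2m$ to the double sum. For the other $t$ we use (\ref{ContextII}) together with
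\begin{align}
  \sum_{s=r}^n\frac1{c(X_{s-r+1}^s|X_1^s)}\le D^r(1+\log n)\le\sqrt n\,(1+\log n).
\end{align}
They contribute at most $Am^2\sqrt n\,(1+\log n)$ in total. Thus the right-hand side of (\ref{Freeze}) is $O(m^2n^{-\sigma})$. For $\tau=\sigma/(4C)$ and $m=\lceil e^{\tau k}\rceil$ this is $O(e^{-2\tau k})$. The Markov inequality and the Borel-Cantelli lemma give (\ref{Local}).
\end{proof}

For the R measure we can do without (\ref{Depth}). We use the theorem of Ornstein and Weiss \cite{OrnsteinWeiss93}: for an ergodic source with entropy rate $h>0$, the distance from $X_{-j+1}^0$ to its previous occurrence is almost surely $e^{jh+o(j)}$. Recall that, by the ergodic theorem, $F$ is almost surely a function of $Y_0$.

\begin{theorem}
\label{thLocalII}
Suppose that some letter has probability zero under a stationary source and that the R measure satisfies (\ref{Rate}) on it. Then almost every past for which $h_F>0$ is locally Markov.
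\end{theorem}
\begin{proof}
We may assume that $g$ vanishes on the unused letter. Let $n$ run over powers of two, $\sigma=\varepsilon/10$, and $m=\lceil n^\sigma\rceil$. Apply Lemma \ref{lemHindsight} to the orders $j\in\{0,\dots,n\}$, with the best order for $X_1^n$ as $\theta^*$ and with
\begin{align}
  \varphi_t(j)=\sum_{s=t}^{t+m-1}\norm{g_s-R_{s,j}(\cdot|Y_s)}.
\end{align}
For some $t=t(n)$, the variable $\min_j\E[\varphi_t(j)|Y_t]$ has mean $O(m^{3/2}n^{-\varepsilon/2})=O(n^{-7\sigma/2})$. Since $Y_t$ is distributed as $Y_0$, the Borel-Cantelli lemma shows that for almost every $y$ and all large $n$ there is a $j$ with $\E[\varphi_t(j)|Y_t=y]\le n^{-3\sigma}$.

Looking at the unused letter, we see that
\begin{align}
  \label{Spare}
  \norm{g_s-R_{s,j}(\cdot|Y_s)}\ge\frac{\alpha}{N_s(X_{s-j+1}^s)+\alpha D}.
\end{align}
For $s=t$ and large $n$, this forces the count to be positive. So the last $j$ letters of $y$ recur within distance $n$, and the Ornstein-Weiss theorem gives $j\le 2(\log n)/h_F$ for large $n$. Next, (\ref{KTStable}) holds for all $t\le s$, so by (\ref{Spare}) the use of the table $R_{t,j}$ in place of $R_{s,j}$ multiplies each term of $\varphi_t(j)$ by at most $1+2m/\alpha$. Therefore
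\begin{align}
  \Delta(y,\lceil 2(\log n)/h_F\rceil,m)\le(1+2m/\alpha)n^{-3\sigma}\le n^{-\sigma}
\end{align}
for all large powers of two. By monotonicity of $\Delta$, condition (\ref{Local}) holds with $\tau=\sigma h_F/3$.
\end{proof}

\section{Absolute continuity of the future}
\label{secAC}

Codes play no part in this section. We will prove that $Q^y\ll Q^+$ almost surely for every ergodic locally Markov source.

We begin with a fact about flows. A flow on a finite set $S$ is a function $\Phi:S\times S\to[0,\infty)$, regarded also as a measure on pairs. Its imbalance is $\sum_u|\sum_v\Phi(u,v)-\sum_v\Phi(v,u)|$, and a circulation is a flow with zero imbalance. A flow of mass one and tiny imbalance need not contain any cycle, as a long path shows. A bound by a product excludes this.

\begin{lemma}
\label{lemFlow}
Let a flow $\Phi$ have imbalance at most $\eta$. Suppose that $\Phi(u,v)\le\Lambda\xi(u)\zeta(v)$ on a set $W\subset S\times S$, where $\xi$ and $\zeta$ are nonnegative vectors with sums at most $1$. Then for each integer $J\ge1$ there is a circulation $f\le\Phi$ such that
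\begin{align}
  f(W)\ge\Phi(W)-\Lambda/J-J\eta.
\end{align}
\end{lemma}
\begin{proof}
As in the classical flow decomposition \cite{FordFulkerson62}, subtract flows around directed cycles, including loops, until the support of the remainder $\Psi$ has no cycle. Put $f=\Phi-\Psi$. Order $S$ so that $\Psi(u,v)>0$ implies $u<v$. Nothing flows into an initial segment of $S$, so the mass of $\Psi$ that leaves it is at most $\eta$.

Split $S$ into at most $J+1$ consecutive groups according to the value of $\lfloor J\sum_{u'<u}\xi(u')\rfloor$. The pairs that join different groups have $\Psi$-mass at most $J\eta$. Within a group $G$, the last element sends nothing, and the other elements have $\xi$-mass less than $1/J$. Hence $\Psi(W\cap(G\times G))\le\Lambda\zeta(G)/J$. Summing over the groups, we get $\Psi(W)\le\Lambda/J+J\eta$.
\end{proof}

For a probability measure $\pi$ on $\X^{\mathbb{N}}$, let $\pi(v)$ be the probability of the prefix $v$. Let $\pi_v$ be the law of the whole continuation, $\pi_v(w)=\pi(vw)/\pi(v)$, chosen arbitrarily if $\pi(v)=0$. The next lemma is the core of the paper. What matters is that its conclusion does not depend on how late condition (ii) begins to hold.

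\begin{lemma}
\label{lemCoupling}
For each $b>0$ and all sufficiently large $k$, the following is true. Let $\pi$ and $\pi'$ be probability measures on $\X^{\mathbb{N}}$ such that:
\begin{enumerate}
\item[(i)] $\sum_{u,v\in\X^\ell}\nu(uv)\norm{\nu_{uv}-\nu_v}\le e^{-b\ell}$ for all $\ell\ge k$ and $\nu\in\{\pi,\pi'\}$;
\item[(ii)] $\sum_{u\in\X^\ell}\pi'(u)\norm{\pi'_u-\pi_u}\le e^{-b\ell}$ for all sufficiently large $\ell$;
\item[(iii)] $\sum_{v\in\X^k}|\pi(v)-\sum_{u\in\X^k}\pi(uv)|\le e^{-bk}$;
\item[(iv)] $\sum_{w\in\X^{2k}}|\pi(w)-\pi'(w)|\le e^{-bk}$;
\item[(v)] for some distribution $\zeta$ on $\X^k$, the words $uv$ with $u,v\in\X^k$ and $\pi(uv)\le e^{bk/10}\pi(u)\zeta(v)$ have total $\pi$-probability at least $3/4$.
\end{enumerate}
Then, with $\delta=e^{-bk}D^{-k}$, we have for all $n\ge k$
\begin{align}
  \label{Overlap}
  \sum_{w\in\X^n}\min\{\pi(w),\pi'(w)\}\ge\delta/2.
\end{align}
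\end{lemma}
\begin{proof}
Throughout, $\nu$ stands for either of $\pi$ and $\pi'$. For $i\ge0$ put
\begin{gather*}
  \ell_i=2^ik,\qquad \Lambda_i=2^i\lceil e^{bk/10}\rceil,\qquad \eta_i=4^{-i-6}/\Lambda_i,\\
  M_i=8/\eta_{i+1}=2^{3i+18}\Lambda_0,\qquad K_0=4,\qquad K_{i+1}=(4M_iK_i)^2.
\end{gather*}
The ratio $(\log K_i)/\ell_i$ grows by $(\log 4M_i)/\ell_i$ at step $i$, so it never exceeds $b/5+O(1/k)$. Thus for large $k$ we have, for all $i$,
\begin{align}
  \label{KBound}
  K_i\le e^{b\ell_i/4},\qquad\text{and hence}\qquad 256M_i^4K_i^4=K_{i+1}^2\le e^{b\ell_i}.
\end{align}
For each $i$ we will construct a flow $\Phi$ and a distribution $\mu$ on $\X^{\ell_i}$ such that:
\begin{enumerate}
\item[(A)] $\sum_v\Phi(u,v)\le\mu(u)$, and the imbalance of $\Phi$ is at most $\eta_i$;
\item[(B)] $\Phi(u,v)\le\Lambda_i\xi(u)\zeta(v)$ on a set $W$ with $\Phi(W)\ge\frac12+2^{-i-3}$, for some $\xi$ and $\zeta$ as in Lemma \ref{lemFlow};
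\item[(C)] if $\Phi(u,v)>0$ then $\mu(u)\le K_i\nu(u)$ and $\Phi(u,v)\le K_i\mu(u)\nu_u(v)$;
\item[(D)] if $\Phi(u,v)>0$ and $\bar u$ is the suffix of $u$ of length $k$, then $\nu(\bar u)\ge\delta$ and $\norm{\nu_u-\nu_{\bar u}}\le(1-2^{-i})/4$.
\end{enumerate}
We will repeatedly use that, for distributions $p$ and $p'$ on a finite set,
\begin{align}
  \label{Half}
  p(\{w:p'(w)<p(w)/2\})\le2\norm{p-p'}.
\end{align}

\emph{The first flow.} For $i=0$ take $\mu(u)=\pi(u)$. Start with the flow $\pi(uv)$ and delete the pairs for which $\pi'(uv)<\pi(uv)/2$, or $|\pi'(u)-\pi(u)|>\pi(u)/2$, or $\pi(u)<2\delta$. By (iv) and the choice of $\delta$, each of the three rules deletes mass at most $2e^{-bk}$. By (iii), the imbalance of the remaining flow $\Phi$ is at most $13e^{-bk}$, which is less than $\eta_0$ for large $k$. Property (B) follows from (v), and (C) and (D) follow from the deletion rules.

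\emph{Repairing and doubling.} Suppose that (A)--(D) hold for $i$, and write $\ell,M,K$ for $\ell_i,M_i,K_i$. Lemma \ref{lemFlow} with $J=2^{i+6}\Lambda_i$ yields a circulation below $\Phi$ whose mass on $W$ is at least $\Phi(W)-2^{-i-5}$. Its total mass lies in $[1/2,1]$. After normalization we get a circulation $f$ of mass one with
\begin{align}
  \label{fBound}
  f(u,v)\le2\Phi(u,v)\le2K^2\nu(uv),\qquad f(W)\ge\tfrac12+3\cdot2^{-i-5}.
\end{align}
Let $\lambda$ be the common marginal of $f$ and let $f(v|u)=f(u,v)/\lambda(u)$. By (C),
\begin{align}
  \label{fCond}
  f(v|u)\le2MK\nu_u(v)\qquad\text{if }\lambda(u)\ge\mu(u)/M>0.
\end{align}
Let $U_1,U_2,U_3,U_4$ be the stationary Markov chain whose consecutive pairs have law $f$. Consider the events
\begin{align*}
  E_1&:\ \lambda(U_2)<\mu(U_2)/M\ \text{ or }\ \lambda(U_3)<\mu(U_3)/M,\\
  E_2&:\ \nu_{U_2U_3}(U_4)<\nu_{U_3}(U_4)/2\ \text{ for some }\nu,\\
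  E_3&:\ \nu_{U_1U_2}(U_3U_4)<\nu_{U_2}(U_3U_4)/2\ \text{ for some }\nu,\\
  E_4&:\ \norm{\nu_{U_1U_2}-\nu_{U_2}}>2^{-i-3}\ \text{ for some }\nu.
\end{align*}
Clearly $\Pr(E_1)\le2/M$. Outside $E_1$, by (\ref{fBound}) and (\ref{fCond}), a triple $(u_2,u_3,u_4)$ has probability at most $4MK^3\nu(u_2u_3)\nu_{u_3}(u_4)$. Hence (\ref{Half}) and (i), applied to both measures, give
\begin{align*}
  \Pr(E_2\setminus E_1)\le16MK^3e^{-b\ell}.
\end{align*}
Outside $E_1\cup E_2$ we have
\begin{align}
  \label{TwoSteps}
  f(u_3|u_2)f(u_4|u_3)\le4M^2K^2\nu_{u_2}(u_3)\nu_{u_3}(u_4)\le8M^2K^2\nu_{u_2}(u_3u_4).
\end{align}
So a quadruple has there probability at most $16M^2K^4\nu(u_1u_2)\nu_{u_2}(u_3u_4)$, and in the same way
\begin{align*}
  \Pr(E_3\setminus(E_1\cup E_2))\le64M^2K^4e^{-b\ell}.
\end{align*}
Finally, (\ref{fBound}), (i), and the Markov inequality give $\Pr(E_4)\le2^{i+5}K^2e^{-b\ell}$. In view of (\ref{KBound}), the union of the four events has probability at most
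\begin{align}
  \label{Deleted}
  2/M+81M^2K^4e^{-b\ell}\le4/M=\eta_{i+1}/2.
\end{align}

Let the new flow be the law of $(U_1U_2,U_3U_4)$ with these events deleted, and let the new distribution be $\mu(u_1u_2)=f(u_1,u_2)$. Before the deletion the flow is a circulation, so (A) follows from (\ref{Deleted}). For (B), take the set of those $(u_1u_2,u_3u_4)$ for which $(u_2,u_3)\in W$. Its mass is at least $f(W)-\eta_{i+1}/2\ge\frac12+2^{-i-4}$. On this set the flow is at most
\begin{align*}
  2\Lambda_i\cdot\frac{f(u_1,u_2)\xi(u_2)}{\lambda(u_2)}\cdot\frac{\zeta(u_3)f(u_3,u_4)}{\lambda(u_3)},
\end{align*}
and each of the two fractions sums to at most $1$, with $0/0=0$. The first part of (C) follows from (\ref{fBound}), and the second from (\ref{TwoSteps}) and the deletion of $E_3$. Since $f$ is a circulation, every possible value of $U_2$ has an outgoing pair of positive $\Phi$-mass, so the old (D) applies to it. The deletion of $E_4$ then yields the new (D). This completes the induction.

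\emph{Conclusion.} For large $i$, properties (A) and (C), condition (ii), and (\ref{KBound}) give
\begin{align*}
  \sum_{u,v}\Phi(u,v)\norm{\pi_u-\pi'_u}\le K_ie^{-b\ell_i}\le1/4.
\end{align*}
The mass of $\Phi$ is at least $1/2$, so $\norm{\pi_u-\pi'_u}\le1/2$ for some $u$ to which (D) applies. Then $\norm{\pi_{\bar u}-\pi'_{\bar u}}\le1$ and $\pi(\bar u),\pi'(\bar u)\ge\delta$. The words that begin with $\bar u$ alone contribute at least $\delta/2$ to (\ref{Overlap}).
\end{proof}

We will apply this lemma to futures observed after a geometric delay. Given $\tau>0$ and $k$, put $q=1-e^{-\tau k/2}$ and
\begin{align}
  \label{Delay}
  \pi^y=\sum_{w}\omega_y(w)Q^{yw},\qquad \omega_y(w)=(1-q)q^{|w|}Q^y(w),
\end{align}
where $w$ runs over all finite words. Call $y$ \emph{good} if $\Delta(y,j,\lceil e^{\tau j}\rceil)\le e^{-\tau j}$ for all $j\ge k$.

\begin{lemma}
\label{lemDelay}
Let $b=\tau/4$ and let $k$ be sufficiently large, depending only on $\tau$. If pasts $y$ and $y'=yx$ are good, where $x$ is a word with $Q^y(x)>0$, then $\pi=\pi^y$ and $\pi'=\pi^{y'}$ satisfy conditions (i)--(iii) of Lemma \ref{lemCoupling}.
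\end{lemma}
\begin{proof}
For $j\ge k$, let $\theta$ be a table that attains $\Delta(y,j,\lceil e^{\tau j}\rceil)$. Separating the words with $|w|+j\ge e^{\tau j}$, we get
\begin{align*}
  \sum_w\omega_y(w)\sum_{v\in\X^j}Q^{yw}(v)\norm{g(\cdot|ywv)-\theta(\cdot|v)}
  \le e^{-\tau j}+2q^{e^{\tau j}-j}\le2e^{-\tau j}.
\end{align*}
The last step uses $q\le\exp(-e^{-\tau j/2})$. The law of the first letter under $\pi_v$ is the mean of $g(\cdot|ywv)$ with weights proportional to $\omega_y(w)Q^{yw}(v)$. By convexity and the triangle inequality, substituting this law for $\theta(\cdot|v)$ at most doubles the sum.

The distance between two laws on $\X^{\mathbb{N}}$ is at most the expected sum, under the first law, of the distances between their successive one-step predictions. Hence for $\ell\ge k$
\begin{align}
  \label{Key}
  \sum_w\omega_y(w)\sum_{v\in\X^\ell}Q^{yw}(v)\norm{Q^{ywv}-\pi_v}\le\sum_{j\ge\ell}4e^{-\tau j}\le e^{-2b\ell}.
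\end{align}

For $u,v\in\X^\ell$, the measure $\pi_{uv}$ is the mean of $Q^{ywuv}$ with weights proportional to $\omega_y(w)Q^{yw}(uv)=q^{-\ell}\omega_y(wu)Q^{ywu}(v)$. By convexity and (\ref{Key}), the sum in (i) is at most $q^{-\ell}e^{-2b\ell}\le e^{-b\ell}$. The same applies to $y'$.

Similarly, $\pi'_v$ is the mean of $Q^{yxwv}$ with weights proportional to $\omega_{y'}(w)Q^{yxw}(v)$, and $\omega_{y'}(w)=\omega_y(xw)/(q^{|x|}Q^y(x))$. So the sum in (ii) is at most $e^{-2b\ell}/(q^{|x|}Q^y(x))$, which is eventually less than $e^{-b\ell}$.

Finally, dropping the first $k$ letters turns $\pi$ into the mixture (\ref{Delay}) conditioned on $|w|\ge k$. Thus the sum in (iii) is at most $2(1-q^k)\le2ke^{-2bk}\le e^{-bk}$.
\end{proof}

\begin{theorem}
\label{thAC}
If $Q$ is stationary, ergodic, and locally Markov, then $Q^y\ll Q^+$ for almost every $y$, and $I^Q(n)$ converges almost surely to a finite limit.
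\end{theorem}
\begin{proof}
Condition (\ref{Local}) gets weaker as $\tau$ decreases. Hence we can fix $\tau>0$ so that the probability of the good pasts is bounded away from zero for large $k$. Put $b=\tau/4$.

First we secure condition (v). Let $G$ be independent of the process, with $\Pr(G=t)=(1-q)q^t$ for $t\ge0$. Put $U=X_{G+1}^{G+k}$ and $V=X_{G+k+1}^{G+2k}$. Given $Y_0=y$, the word $UV$ is distributed according to $\pi^y$. For $\chi=\log[\pi^{Y_0}_U(V)/Q(V)]$ we have, in terms of Shannon entropies,
\begin{align*}
  \E\chi&=H(V)-H(V|U,Y_0)\\
  &\le H(V)-H(V|G,Y_{G+k})=H(X_1^k)-kh_Q=o(k).
\end{align*}
Also $\E e^{-\chi}\le1$, so the negative part of $\chi$ has mean at most $1$. Thus $\Pr(\chi>bk/10)\to0$. Consequently $\pi^y$ satisfies (v), with $\zeta(v)=Q(v)$, outside a set of pasts whose probability tends to zero.

Fix a large $k$. The good pasts that satisfy (v) have positive probability. Partition them into finitely many measurable classes so that (iv) holds for any two pasts of one class, and choose a class $\mathcal{C}$ of positive probability. Almost surely $Q^{Y_0}(X_1^t)>0$ for all $t$. So by Lemmas \ref{lemCoupling} and \ref{lemDelay}, almost surely on $\{Y_0\in\mathcal{C}\}$ we have, for all $t\ge1$ and $n\ge k$,
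\begin{align}
  \sum_{w\in\X^n}\min\{\pi^{Y_0}(w),\pi^{Y_t}(w)\}\ge\frac\delta2\,\mathbf{1}\{Y_t\in\mathcal{C}\}.
\end{align}
We average over $t$. The minimum is concave and $\E\pi^{Y_0}(w)=Q(w)$, so the ergodic theorem gives
\begin{align}
  \sum_{w\in\X^n}\min\{\pi^y(w),Q(w)\}\ge\frac\delta2\,Q(Y_0\in\mathcal{C})
\end{align}
for almost every $y\in\mathcal{C}$ and all $n\ge k$. Thus $\pi^y$ is not singular with respect to $Q^+$. By (\ref{Delay}), the same is true of $Q^{yw}$ for some $w$ with $Q^y(w)>0$. By stationarity, $Q^{Y_0}$ is nonsingular with respect to $Q^+$ with positive probability.

The likelihood ratio $Z_n=Q(X_1^n)/Q^{Y_0}(X_1^n)$ converges almost surely to some finite $Z$. The restriction of $Q^y$ to $\{Z>0\}$ is its absolutely continuous part with respect to $Q^+$, so $Q(Z>0)>0$. With $T$ the shift, we have
\begin{align}
  Z_n=(Z_{n-1}\circ T)\,\frac{Q(X_1|X_2^n)}{g(X_1|Y_0)}.
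\end{align}
The fraction converges almost surely to a positive finite limit. Hence $\{Z>0\}$ is invariant up to a null set and has probability one. This proves $Q^y\ll Q^+$ for almost every $y$.

It follows that $Q$ has a density with respect to the product of the laws of $Y_0$ and $X_1^\infty$. By martingale convergence, $\exp I^Q(n)$ tends $Q$-almost surely to this density, which is $Q$-almost surely positive and finite.
\end{proof}

\section{The zero-one law}
\label{secLaw}

We can now state the main results. For a stationary source $Q$ and a code $P$, we assume one of the following:
\begin{enumerate}
\item[(a)] $Q$ has logarithmic depth and $P$ is a weakly universal context code, for instance any code of Theorem \ref{thCodes};
\item[(b)] $P$ is the R measure, some letter has probability zero, and $h_F>0$ almost surely.
\end{enumerate}

\begin{theorem}
\label{thLaw}
Let $Q$ be stationary and ergodic, and assume (a) or (b). If $\gamma<1$ then $Q^y\ll Q^+$ for almost every $y$, and $I^Q(n)$ converges almost surely to a finite limit. In particular, the pointwise Hilberg law (\ref{Hilberg}) implies $\gamma=1$.
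\end{theorem}
\begin{proof}
If $\gamma<1$ then (\ref{Rate}) holds. The source is locally Markov by Theorem \ref{thLocalI} or \ref{thLocalII}, and Theorem \ref{thAC} applies.
\end{proof}

\emph{Remark 3:} The blocks $X_1^n$ and $X_{n+1}^{2n}$ used in \cite{Debowski15a} have pointwise mutual information distributed as $I^Q(n)$. Under the assumptions of the theorem and $\gamma<1$, it converges in distribution, so it cannot grow as a power law either.

\emph{Remark 4:} Berbee \cite{Berbee79}, see \cite[Section 4]{Bradley05}, proved that the absolute regularity coefficients of a stationary ergodic process tend to $1-1/p$ for some $p\in\{1,2,\dots,\infty\}$. For finite $p$, the process of $p$-blocks is weak Bernoulli given its phase modulo $p$. Absolute continuity excludes $p=\infty$. Thus, under (a) or (b), a power-law compression rate forces an ergodic source to be weak Bernoulli up to a period.

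For a nonergodic source, let $S(x)=\log[F(x)/Q(x)]$ be the pointwise information that a block $x$ carries about the ergodic component.

\begin{theorem}
\label{thFacts}
Let $Q$ be stationary, assume (a) or (b), and let $\gamma<1$. Then almost surely, with random constants,
\begin{align}
  \label{FactsI}
  I^Q(n)&=S(X_{-n+1}^0)+S(X_1^n)-S(X_{-n+1}^n)+O(1)\\
  \label{FactsII}
  &\le S(X_1^n)+O(\log n).
\end{align}
If moreover $I^Q(n)$ is almost surely unbounded, as under (\ref{Hilberg}), then the shift-invariant algebra is nonatomic.
\end{theorem}
\begin{proof}
By Theorem \ref{thLocalI} or \ref{thLocalII}, $Q$-almost every past is locally Markov. Since $F$ is a function of the past, $g$ is also a version of the conditional probability for almost every ergodic component. So almost every component is locally Markov, and $I^F(n)$ converges almost surely by Theorem \ref{thAC}. The difference $I^Q(n)-I^F(n)$ equals the sum of the three terms in (\ref{FactsI}). Next,
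\begin{align*}
  \E\exp[S(X_{-n+1}^0)-S(X_{-n+1}^n)]=\E\frac{Q(X_1^n|X_{-n+1}^0)}{F(X_1^n|X_{-n+1}^0)}\le1.
\end{align*}
By the Borel-Cantelli lemma, the exponent is eventually at most $2\log n$, which gives (\ref{FactsII}).

Suppose that $\mathcal{I}$ has an atom $E$. On $E$ we have $F=Q(\cdot|E)$, so $\exp S(X_1^n)=Q(E|X_1^n)/Q(E)$, and likewise for the other two blocks. Up to null sets, $E$ is determined by the past alone and by the future alone. Hence all three values of $S$ tend to $-\log Q(E)$ on $E$, and $I^Q(n)$ is bounded with positive probability.
\end{proof}

By \cite[Theorem 9]{Debowski09}, a stationary source with a nonatomic invariant algebra is strongly nonergodic. That is, there is an infinite sequence of independent fair bits, each of which can be estimated consistently from $X_{t+1}^{t+n}$ as $n\to\infty$ by a rule that does not depend on $t$. Under the assumptions of Theorem \ref{thFacts} and (\ref{Hilberg}), inequality (\ref{FactsII}) adds that a text of length $n$ carries at least $n^{\beta-o(1)}$ nats about the ergodic component.

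\section{The exponent $\gamma$ for particular sources}
\label{secExamples}

Here $P$ is the plain switch distribution with $p_t=\exp[-(t+1)^{-\alpha'}]$, $\alpha'>1$, as in \cite{Debowski15a}. We need a routine upper bound for its code length.

\begin{lemma}
\label{lemRegret}
Let $1\le k<n$ and let $x_1^n$ contain $V$ distinct words of length $k+1$. For every table $\theta$ of order $k$,
\begin{align}
  -\log P(x_1^n)\le-\sum_{t=k}^{n-1}\log\theta(x_{t+1}|x_1^t)+O((V+k)k\log n).
\end{align}
\end{lemma}
\begin{proof}
The sequence of orders $\kappa_t=\min\{t,k\}$ has weight at least $\exp[-O(k\log n)]$. Each of its predictions is at least $D^{-1}(n+1)^{-k-1}$. We use this bound for the first $k$ letters and for the first occurrence of each word of length $k+1$. Suppose that a context $v\in\X^k$ is followed $n_a$ times by a letter $a$, and let $N=\sum_an_a$. The remaining predictions in this context multiply to at least $\prod_{a:n_a>0}(n_a-1)!/N!$. It suffices to note that $\prod_an_a!/N!\ge\prod_a\theta(a|v)^{n_a}$, since a multinomial probability is at most $1$.
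\end{proof}

The first two examples are variants of the Santa Fe processes of \cite{Debowski11,Debowski12}.

\medskip
\noindent\emph{Example 1 (permanent facts).}
The assumptions of Theorem \ref{thFacts} are compatible with (\ref{Hilberg}). Let $(W_t)$ be independent and uniform on $\{0,1,2\}$. Let the address $A_t$ be the longest suffix of $W_{-\infty}^t$ without a $2$. Draw independent fair bits $Z_u$ for all binary words $u$ and put $X_t=(W_t,Z_{A_t})$. This source is finite-energy and $h_Q\ge\log3$. A table of order $k$ that knows all $Z_u$ loses $\log3$ per letter if the context contains a $2$, and $\log6$ otherwise. Lemma \ref{lemRegret} gives $\rho(n)=O(n(2/3)^k+6^kk\log n)$. With $k=\lfloor\log_9n\rfloor$ we obtain $\gamma\le\log_96<0.82$.

On the other hand, (\ref{Hilberg}) holds with $\beta=\log_32$. Indeed, a block of length $n$ has probability $3^{-n}2^{-N}\psi$. Here $N$ counts the distinct addresses from its first $2$ on, and $\psi$ is the conditional probability of the bits before that $2$. Almost surely there are $O(\log n)$ such bits, and $-\log\psi=O(\log n)$ by the Borel-Cantelli lemma. So, up to $O(\log n)$, the information $I^Q(n)$ is $\log2$ times the number of addresses common to both blocks. Eventually both blocks contain all addresses $u$ with $3^{|u|}\le n/(\log n)^3$, which gives the lower bound. Also $\E N\le\sum_\ell\min\{2^\ell,n(2/3)^\ell\}=O(n^\beta)$, which gives the upper bound by the Borel-Cantelli lemma along powers of two.

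\medskip
\noindent\emph{Example 2 (changing facts).}
In Example 1, let each bit $Z_u$ flip independently at each step with a probability $\epsilon_u\in(0,10^{-|u|-1}]$. The source remains finite-energy. It is now mixing, as a factor of a countable product of mixing processes \cite{Debowski12}. The mean distance between the last occurrence of the word $2u$ in the past and its first occurrence in the future is $O((|u|+1)3^{|u|})$. By the Borel-Cantelli lemma, the bits reported at these two occurrences agree for all but finitely many $u$. For an independent past and future, this event has probability zero. So $Q^y$ is almost surely singular with respect to $Q^+$, and Theorem \ref{thLaw} gives $\gamma=1$, however slowly the facts change.

\medskip
\noindent\emph{Example 3 (zero entropy).}
The depth assumption in (a) cannot simply be dropped. A Sturmian process is ergodic and has $k+2$ words of length $k+1$. Hence $H(X_{k+1}|X_1^k)\le\log(k+2)/(k+1)$, and Lemma \ref{lemRegret} with $k=\lfloor n^{1/3}\rfloor$ gives $\gamma\le2/3$. Yet $Q^y$ is a point mass, whereas $Q^+$ has no atoms.

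\medskip
\noindent\emph{Example 4 (expected information).}
There is an ergodic finite-energy source with $\gamma<1$ and $\E I^Q(n)\ge n^{1/2-o(1)}$. As in \cite{Debowski14}, the information comes from rare long episodes. An episode of type $j\ge1$ draws fresh fair bits $Z_u$, $u\in\{0,1\}^j$, and forms a page by listing the words $uZ_u\$$ in lexicographic order. The page has length $l_j=(j+2)2^j$. The episode consists of a marker $\#$ and a geometric number, at least one, of copies of the page, with mean $\exp(l_j^2)$. Concatenate independent episodes and take the stationary version. Choose the law of types so that a given position lies in an episode of type $j$ with probability proportional to $2^{-j/2}$. Finally, attach a fair bit to each letter. The resulting source is ergodic and finite-energy.

For $n=2l_j$, the two blocks lie in one episode of type $j$ with probability of order $2^{-j/2}$, and then each determines its $2^j$ bits. Conditioning on the indicator of an event changes Shannon information by at most $\log2$. Thus $\E I^Q(2l_j)+\log2$ is at least of order $2^{j/2}$. The claimed growth follows since $\E I^Q(n)$ is nondecreasing.

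Now let $k=r(n)$ and call an episode short if $2l_j\le k$. Outside an event of probability $O(ne^{-k^2/4}+2^{-k/4})$, either the positions $1,\dots,n$ are covered by short episodes, or they lie in the pages of a single episode with $2(j+2)\le k$. In the first case, each context of length $k$ contains a marker or a whole page, so $g$ is given there by a table of order $k$. In the second case, some table of order $k$ continues the page without error and pays only for the attached bits. In both cases the loss of the table is at most $-\log Q^{Y_0}(X_1^n)$. Lemma \ref{lemRegret}, with the uniform table on the exceptional event, yields
\begin{align}
  \rho(n)=O\bigl(\sqrt n\,(\log n)^2+n^2e^{-k^2/4}+n2^{-k/4}\bigr).
\end{align}
Hence $\gamma<1$. So Theorem \ref{thLaw} has no counterpart for $\E I^Q(n)$.

\medskip
We do not know whether, for the switch distributions, logarithmic depth can be replaced by a positive entropy rate, as it can for the R measure with an unused letter. The question matters because repeats in natural language seem to be longer than logarithmic, as noted in \cite{Debowski15a}. An experiment can avoid it by using assumption (b) or by attaching random bits as in Remark 2.

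\begin{thebibliography}{99}

\bibitem{Hilberg90}
W.~Hilberg, ``Der bekannte Grenzwert der redundanzfreien Information in Texten --- eine Fehlinterpretation der Shannonschen Experimente?'' \emph{Frequenz}, vol.~44, pp.~243--248, 1990.

\bibitem{Debowski11}
{\L}.~D\k{e}bowski, ``On the vocabulary of grammar-based codes and the logical consistency of texts,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~57, pp.~4589--4599, 2011.

\bibitem{Debowski12}
{\L}.~D\k{e}bowski, ``Mixing, ergodic, and nonergodic processes with rapidly growing information between blocks,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~58, pp.~3392--3401, 2012.

\bibitem{Debowski23}
{\L}.~D\k{e}bowski, ``Multiperiodic processes: Ergodic sources with a sublinear entropy,'' arXiv:2302.09049.

\bibitem{Debowski25}
{\L}.~D\k{e}bowski, ``From Zipf's law to neural scaling through Heaps' law and Hilberg's hypothesis,'' arXiv:2512.13491.

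\bibitem{Debowski15a}
{\L}.~D\k{e}bowski, ``A preadapted universal switch distribution for testing Hilberg's conjecture,'' arXiv:1310.8511.

\bibitem{Debowski15b}
{\L}.~D\k{e}bowski, ``Hilberg exponents: New measures of long memory in the process,'' arXiv:1403.1757.

\bibitem{Debowski18}
{\L}.~D\k{e}bowski, ``Is natural language a perigraphic process? The theorem about facts and words revisited,'' \emph{Entropy}, vol.~20, art.~85, 2018.

\bibitem{Takahira16}
R.~Takahira, K.~Tanaka-Ishii, and {\L}.~D\k{e}bowski, ``Entropy rate estimates for natural language---a new extrapolation of compressed large-scale corpora,'' \emph{Entropy}, vol.~18, art.~364, 2016.

\bibitem{Ryabko10}
B.~Ryabko, ``Applications of universal source coding to statistical analysis of time series,'' in \emph{Selected Topics in Information and Coding Theory}. World Scientific, 2010.

\bibitem{Willems98}
F.~M.~J. Willems, ``The context-tree weighting method: Extensions,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~44, pp.~792--798, 1998.

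\bibitem{Shields93}
P.~C. Shields, ``Universal redundancy rates do not exist,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~39, pp.~520--524, 1993.

\bibitem{ShieldsWeiss95}
P.~C. Shields and B.~Weiss, ``Universal redundancy rates for the class of B-processes do not exist,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~41, pp.~508--512, 1995.

\bibitem{Wu18}
C.~Wu, M.~Hosseini, and N.~Santhanam, ``Redundancy of unbounded memory Markov classes with continuity conditions,'' arXiv:1802.00136.

\bibitem{Gallo13}
S.~Gallo, M.~Lerasle, and D.~Y. Takahashi, ``Markov approximations of chains of infinite order in the $\bar d$-metric,'' arXiv:1107.4353.

\bibitem{Debowski09}
{\L}.~D\k{e}bowski, ``A general definition of conditional information and its application to ergodic decomposition,'' \emph{Statist.\ Probab.\ Lett.}, vol.~79, pp.~1260--1268, 2009.

\bibitem{CrutchfieldMarzen15}
J.~P. Crutchfield and S.~Marzen, ``Signatures of infinity: Nonergodicity and resource scaling in prediction, complexity, and learning,'' arXiv:1504.00386.

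\bibitem{Shields97}
P.~C. Shields, ``String matching bounds via coding,'' \emph{Ann.\ Probab.}, vol.~25, pp.~329--336, 1997.

\bibitem{Erven07}
T.~van Erven, P.~Gr\"unwald, and S.~de~Rooij, ``Catching up faster in Bayesian model selection and model averaging,'' in \emph{Advances in Neural Information Processing Systems 20}, 2007.

\bibitem{OrnsteinWeiss93}
D.~S. Ornstein and B.~Weiss, ``Entropy and data compression schemes,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~39, pp.~78--83, 1993.

\bibitem{FordFulkerson62}
L.~R. Ford and D.~R. Fulkerson, \emph{Flows in Networks}. Princeton University Press, 1962.

\bibitem{Berbee79}
H.~C.~P. Berbee, \emph{Random Walks with Stationary Increments and Renewal Theory}. Amsterdam: Mathematisch Centrum, 1979.

\bibitem{Bradley05}
R.~C. Bradley, ``Basic properties of strong mixing conditions. A survey and some open questions,'' \emph{Probab.\ Surveys}, vol.~2, pp.~107--144, 2005.

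\bibitem{Debowski14}
{\L}.~D\k{e}bowski, ``On hidden Markov processes with infinite excess entropy,'' arXiv:1211.0834.

\end{thebibliography}

\end{document}
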